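\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\tF}{\mathsf{F}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tR}{\mathsf{R}}
\newcommand{\tM}{\mathsf{M}}
\newcommand{\Nt}{\widetilde{N}}
\newcommand{\one}{\mathbf{1}}

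\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Recovering the Dynamics of an Intensity Dot Product Graph\\ from One Undated Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an Intensity Dot Product Graph with finite lifetimes, two individuals can connect only if they were alive together. We ask whether one such graph, with all dates removed, reveals how the latent intensity evolved. Let $\Lambda$ be the expected number of individuals and $\Delta$ the standing population, both known, with $\Lambda^a\le\Delta\le\Lambda^{1-a}$ for some $a>0$. We assume a constant birth rate, exponential lifetimes, well-conditioned second moments, and affinities bounded away from $0$ and $1$. Uniformly over this class, the whole evolution can be recovered up to one linear change of coordinates if and only if $\Delta/\Lambda^{1/3}\to\infty$. A polynomial-time algorithm dates the individuals and estimates the affinity of a typical pair at the minimax rate $\min\{1,\Delta^{-1/2}+(\Lambda/\Delta^3)^{1/2}\}$. The obstruction is a drift of the latent frame that no snapshot can detect, and we compute exactly how much information the graph carries about it. For smooth intensities without symmetries, and $\Lambda^{1/3}\lesssim\Delta\le\Lambda^{2/3-a}$, the limit experiment for the drift is an explicit Gaussian white noise model. The limit does not change if every birth and death time is revealed.
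\end{abstract}

\section{Introduction}

A network assembled over a long period contains nodes that never coexisted. How much of its own history does it record? A food web compiled across many generations lists who ate whom, but it may carry no dates, and it contains no encounter between an early predator and a late prey. Even so, we would like to know how the community changed, and what such an encounter would have produced.

The Intensity Dot Product Graphs (IDPGs) of Dalla Riva and Dalla Riva~\cite{idpg} make this question precise. They extend Random Dot Product Graphs~\cite{young,athreya} by drawing the individuals from a Poisson process. Their paper introduces a finite-lifetime rule, under which only contemporaries interact. It also lets the intensity evolve according to a partial differential equation (PDE), and it leaves the inference of the intensity and of its dynamics open~\cite[Sections~10--11]{idpg}. There is a basic difficulty with the dynamics. A snapshot determines the latent coordinates only up to a change of frame, so motions of the frame are invisible to snapshots. Dalla Riva~\cite{dynamical} analyses this gauge freedom for a fixed set of nodes.

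Finite lifetimes offer a way around the difficulty. An individual keeps its position while the population changes around it, so overlapping generations carry the frame forward in time. They do so with noise, and the noise accumulates.

Parts of this mechanism have been studied when the pattern of overlaps is known. Berry, Reese and Larkey~\cite{berry} compare athletes of different eras through overlapping careers. For scalar scores estimated from paired comparisons, the error is governed by effective resistance~\cite{hendrickx}. On a known band graph with $n$ nodes and width $r$, Chen~\cite{chen} obtains the error $(1/r+n/r^3)^{1/2}$ up to logarithms and residual terms, which is the scalar precursor of our rate. For low-rank matrices, Bishop and Yu~\cite{bishop} and Zheng and Tang~\cite{zhengtang} align embeddings along a known chain of blocks, and Zheng, De and Kunisky~\cite{zdk} align all blocks jointly. In its simplified form, the entrywise bound of~\cite[Section~3]{zhengtang} allows about $\sqrt\Delta$ blocks of size $\Delta$. We need to control a typical entry along chains of up to $\Delta^2$ blocks. Work on seriation~\cite{janssen,giraud} recovers a hidden order when connection probabilities decrease with distance in that order. Here they also depend on unknown positions and lifetimes, and a missing edge may mean either a failed interaction or no encounter at all.

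In this paper we observe a single directed graph and no dates. It has about $\Lambda$ individuals, of which about $\Delta$ are alive at any time. Throughout, $\Lambda$ and $\Delta$ are known and satisfy $\Lambda^a\le\Delta\le\Lambda^{1-a}$, the birth rate is constant, and lifetimes are exponential. The latent dimension is fixed, the second moments are well conditioned, and affinities are bounded away from $0$ and $1$. Our contributions are as follows.

\begin{enumerate}
\item \textbf{A sharp threshold for recovering the dynamics.}
The evolving intensity can be recovered uniformly, up to a single change of frame, if and only if $\Delta/\Lambda^{1/3}\to\infty$ (Theorem~\ref{thm:threshold}). Above the threshold no equation of motion has to be assumed, and the parameters of any compact, continuously parametrized, identifiable family of PDE models can be estimated consistently (Corollary~\ref{cor:pde}).

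\item \textbf{The exact information about the invisible drift.}
Suppose in addition that the intensity is continuous in time, smooth in space and has no symmetries, and that $\Lambda^{1/3}\lesssim\Delta\le\Lambda^{2/3-a}$. Then the graph is locally asymptotically normal in the velocity $V(t)\in\R^{d\times d}$ of the frame, with Fisher information
\[
\frac{2\Delta^3}{\Lambda}\int_0^1\!\!\iint
\frac{(r'\cdot V(t)g)^2}{(g\cdot r')(1-g\cdot r')}\,\rho_t(dx)\,\rho_t(dx')\,dt .
\]
Here $\rho_t$ is the law of a position $x=(g,r)$ at time $t$. Revealing all birth and death times does not change this information, and the exponent $2/3$ cannot be increased (Theorem~\ref{thm:lan}).

\item \textbf{A minimax optimal algorithm.}
A polynomial-time procedure dates the individuals and places them in a common frame. It estimates the affinity of a typical pair, whose members never met, at the rate $\min\{1,\Delta^{-1/2}+(\Lambda/\Delta^3)^{1/2}\}$. No estimator has a better rate, even if it is given the dates (Theorem~\ref{thm:rate}).
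\end{enumerate}

Section~\ref{sec:model} defines the model and Section~\ref{sec:obstruction} bounds the visibility of a drift. Section~\ref{sec:dating} dates the individuals. Section~\ref{sec:recovery} proves the rate and the threshold, and Section~\ref{sec:information} identifies the limit experiment. Section~\ref{sec:ecology} treats an ecological arms race, and Section~\ref{sec:discussion} lists open questions. The probabilistic tools are in the Appendix.

\section{Evolving Intensity Graphs}\label{sec:model}

\subsection{The generating model}

Let $B^d_+$ be the non-negative part of the unit ball of $\R^d$, and let $\Omega=B^d_+\times B^d_+$. A position $x=(g,r)\in\Omega$ has a green (giving) coordinate $g$ and a red (receiving) coordinate $r$. We measure time in mean lifetimes, so the observation window is $[0,L]$, where $L$ is the number of generations. An \emph{evolution} is a measurable path $\rho=(\rho_t)_{t\in[0,1]}$ of probability measures on $\Omega$.

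\begin{definition}[Evolving IDPG]
Individuals are born at the points $b_i$ of a Poisson process of rate $\Delta$ on $[0,L]$, so their expected number is $\Lambda=L\Delta$. Independently, each receives a position $x_i=(g_i,r_i)\sim\rho_{b_i/L}$ and a lifetime $\tau_i\sim\mathrm{Exp}(1)$, and dies at time $e_i=b_i+\tau_i$. Distinct individuals are \emph{contemporaries}, written $i\sim j$, if $[b_i,e_i]$ meets $[b_j,e_j]$. Given all of this, the edge indicators are independent, with
\[
\A_{ij}\sim\mathrm{Bernoulli}\bigl(p_{ij}\one\{i\sim j\}\bigr),\qquad p_{ij}=g_i\cdot r_j .
\]
We observe $\A$ with the individuals listed in uniformly random order. Its law is $\PP_\rho$.
\end{definition}

This is the intermediate realization rule of~\cite{idpg}, applied to a time-dependent intensity. The \emph{affinity} $p_{ij}$ is defined for all pairs, whether or not they are contemporaries.

\begin{definition}[Admissible evolutions]
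Fix $d\ge1$ and $c_0>0$. The class $\cP$ consists of the evolutions such that, for all $s,t\in[0,1]$:
\begin{enumerate}[label=(P\arabic*)]
\item $c_0\le g\cdot r'\le1-c_0$ whenever $(g,r)\in\operatorname{supp}\rho_s$ and $(g',r')\in\operatorname{supp}\rho_t$;
\item $\int gg^\top d\rho_t\succeq c_0\Id$ and $\int rr^\top d\rho_t\succeq c_0\Id$.
\end{enumerate}
\end{definition}

Let $\rho_*$ be the uniform law on a fixed closed ball in the interior of $\Omega$. We take $c_0$ small enough, depending on $d$, that $\rho_*$ satisfies both conditions with $2c_0$ in place of $c_0$. This is used only for lower bounds.

\subsection{Changes of frame}

A matrix $X\in\GL_d$ acts on positions by $X\cdot(g,r)=(Xg,X^{-\top}r)$, and on measures by push-forward. This action preserves all affinities. For a path $\Gamma:[0,1]\to\GL_d$, let $\Gamma\cdot\rho$ be the evolution $t\mapsto\Gamma(t)\cdot\rho_t$. If $\Gamma$ is constant, then $\PP_{\Gamma\cdot\rho}=\PP_\rho$. Otherwise we call $\Gamma$ a \emph{drift}. A drift changes the affinities between epochs but leaves the law of every snapshot unchanged.

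We encode an evolution by the probability measure $\mu_\rho=dt\,\rho_t(dx)$, and we compare measures in the bounded Lipschitz distance $\dBL$.

\begin{definition}[Recovery]\label{def:recovery}
An estimator $\hat\mu$ \emph{recovers the evolution} if, for some compact $\cG\subset\GL_d$, the quantity $\min_{X\in\cG}\dBL(\hat\mu,X\cdot\mu_\rho)$ tends to $0$ in probability, uniformly over $\rho\in\cP$.
\end{definition}

\subsection{Conventions}

All limits are taken as $\Lambda\to\infty$ with $\Lambda^a\le\Delta\le\Lambda^{1-a}$ for a fixed $a>0$. Estimators may be randomized and may use $d,c_0,\Lambda,\Delta$. We write
\[
h=\Bigl(\frac{\Lambda}{\Delta^3}\Bigr)^{1/2}=\frac{\sqrt L}{\Delta},\qquad
\ell=\log\Lambda,\qquad \delta=\ell^3\Delta^{-1/4}.
\]
The abbreviation w.h.p.\ means with probability $1-o(1)$, uniformly over $\cP$. Constants $c,C$ do not depend on $\Lambda$ or $\Delta$. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm.

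Our procedures assign the individuals independently to \emph{teams}. The panel $\tP$, the fossils $\tF$ and the probes $\tO$ each have probability $1/\ell$. A \emph{relay} is a pair of teams, senders $\tS$ and receivers $\tR$, each with a fixed probability $\pi\le1/8$. We use one relay in Section~\ref{sec:recovery} and two in Section~\ref{sec:information}. All remaining individuals form the main team $\tM$.

\section{The drift obstruction}\label{sec:obstruction}

Contemporaries are born about one generation apart, so a drift changes their affinity by only $O(1/L)$.

\begin{proposition}[Visibility of a drift]\label{prop:kl}
Suppose that $\rho$ and $\Gamma\cdot\rho$ belong to $\cP$, and that $\|\Gamma(s)^{-1}\Gamma(t)-\Id\|\le\lambda|t-s|$ for all $s,t$. Then
\[
\TV(\PP_\rho,\PP_{\Gamma\cdot\rho})\le C\lambda/h .
\]
The bound still holds if the dates are observed, and if the variables $x_i$ of the proof are observed as well.
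\end{proposition}

\begin{proof}
Generate $(b_i,\tau_i,x_i)$ from $\rho$. Use the positions $x_i$ in the first model and $\Gamma(b_i/L)\cdot x_i$ in the second. The two affinities of a pair lie in $[c_0,1-c_0]$ and differ by at most $\lambda|b_i-b_j|/L$. The Kullback--Leibler divergence between the joint laws of $(b_i,\tau_i,x_i)_i$ and $\A$ is therefore at most
\[
\frac{C\lambda^2}{L^2}\,\E\sum_{i\sim j}(b_i-b_j)^2
=\frac{C\lambda^2\Delta^2}{L^2}\iint_{[0,L]^2}(b-b')^2e^{-|b-b'|}\,db\,db'
\le\frac{4C\lambda^2}{h^2}.
\]
Pinsker's inequality gives the claim.
\end{proof}

\section{Dating the individuals}\label{sec:dating}

Geologists date strata with index fossils, which are species that existed only briefly. We do the same with short-lived individuals. Degrees do not identify them, because a small degree can come from a short life or from a weak affinity. We separate these two effects first.

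Put $D=\Delta/\ell$, $e_i^*=\min(e_i,L)$ and $\tau_i^*=e_i^*-b_i$. For $i\notin\tP$, let $n_i$ be the number of its contemporaries in $\tP$, and let $\deg_i$ be its number of edges into $\tP$. By Lemma~\ref{lem:counting}, (P1) and Hoeffding's inequality, w.h.p.\ and uniformly in $i$,
\begin{equation}\label{eq:degree}
n_i=D\bigl(\nu_i+o(\delta)\bigr),\qquad c_0n_i-o(D\delta)\le\deg_i\le n_i,\qquad
\text{where }\nu_i=1-e^{-b_i}+\tau_i^*\le e_i^* .
\end{equation}

\subsection{Counting contemporaries}

We use singular value thresholding~\cite{chatterjee}, applied to rows outside the thresholded matrix. Let $\A_\tP$ be the adjacency matrix within $\tP$. Let $\Pi$ be the orthogonal projection onto the span of its right singular vectors with singular value at least $\Delta^{5/8}$. For $i\in\tF$ put $a_i=(\A_{ij})_{j\in\tP}$, and let $\hat n_i$ be the number of entries of $\Pi a_i$ that are at least $c_0/2$.

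\begin{lemma}[Contemporaries can be counted]\label{lem:contemporaries}
W.h.p., $\hat n_i=n_i+o(D\delta)$ uniformly over $i\in\tF$ with $\tau_i^*\le4/c_0$.
\end{lemma}

\begin{proof}
Condition on the individuals and teams, on the event of Lemma~\ref{lem:counting}. Let $\mathbf W$ and $\bar a_i$ be the means of $\A_\tP$ and $a_i$. Every individual has $O(D\ell)=O(\Delta)$ contemporaries in $\tP$, so $\|\A_\tP-\mathbf W\|_{\rm op}\le C\sqrt{\Delta\ell}$ w.h.p.

\textbf{Bias.} Put $\omega=\Delta^{-1/4}$. Let $\mathsf T$ be the set of $j\in\tP$ with $|b_j-b_i|\le\omega$ and $e_j\in[e_i^*+\omega,e_i^*+2\omega]$. By Lemma~\ref{lem:counting} and (P2), $|\mathsf T|\asymp D\omega^2=\Delta^{1/2}/\ell$ and $\Sigma=\sum_{j\in\mathsf T}g_jg_j^\top\succeq c|\mathsf T|\Id$. Define $\alpha_j=g_j^\top\Sigma^{-1}g_i$ on $\mathsf T$, and $\alpha_j=0$ elsewhere. Then
\[
\sum_j\alpha_jg_j=g_i,\qquad\sum_j|\alpha_j|\le C,\qquad\|\alpha\|^2\le C\ell\Delta^{-1/2}.
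\]
Suppose that $k\in\tP\setminus\mathsf T$ has $b_k\notin[e_i^*,e_i^*+2\omega]$ and $|e_k-b_i|>\omega$. For every $j\in\mathsf T$ we then have $k\sim j$ if and only if $k\sim i$, so $(\mathbf W^\top\alpha)_k=(\bar a_i)_k$. There are $O(D\omega)$ other indices $k$, and each contributes a bounded error. Since $\|(\Id-\Pi)\A_\tP^\top\|_{\rm op}\le\Delta^{5/8}$,
\[
\|(\Id-\Pi)\bar a_i\|\le C\sqrt{D\omega}+\bigl(\Delta^{5/8}+C\sqrt{\Delta\ell}\bigr)\|\alpha\|\le C\ell^{1/2}\Delta^{3/8}.
\]

\textbf{Noise.} The vector $a_i-\bar a_i$ is independent of $\Pi$. Its entries are independent and centred, and only $n_i=O(D)$ of them are random. Also $\Pi_{jj}\le\Delta^{-5/4}(\A_\tP^\top\A_\tP)_{jj}\le C\Delta^{-1/4}$. Hence, given $\Pi$, we have $\E\|\Pi(a_i-\bar a_i)\|^2\le C\Delta^{3/4}$. By convex concentration, $\|\Pi(a_i-\bar a_i)\|\le C\Delta^{3/8}$ for all such $i$, w.h.p.

Thus $\|\Pi a_i-\bar a_i\|^2\le C\ell\Delta^{3/4}=o(D\delta)$. An entry of $\bar a_i$ is at least $c_0$ for a contemporary and is $0$ otherwise. Each misclassified entry therefore contributes at least $c_0^2/4$ to this squared norm.
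\end{proof}

\subsection{The clock}

\begin{proposition}[Dating]\label{prop:dating}
From the edges with an endpoint in $\tP\cup\tF$, one can compute in polynomial time numbers $\hat b_i,\hat e_i$ for all $i\notin\tP\cup\tF$ such that the following holds w.h.p. There is a non-decreasing function $\varphi$ with $\varphi(0)=0$ and
\begin{equation}\label{eq:clock}
|\varphi(t)-\varphi(s)-(t-s)|\le C\ell\bigl(\sqrt{|t-s|/\Delta}+\ell/\Delta\bigr)\qquad(s,t\in[0,L]).
\end{equation}
If $b_i\ge2\ell$, then $\hat b_i=\varphi(b_i)+O(\delta)$ and $\hat e_i=\varphi(e_i^*)+O(\delta)$. If $b_i<2\ell$, then $0\le\hat b_i\le3\ell$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Index individuals.}
Call $i\in\tF$ an \emph{index individual} if $\deg_i\le3D$ and $\hat n_i\le(1+2\delta)D$. By~\eqref{eq:degree}, the first condition forces $\tau_i^*\le4/c_0$. Lemma~\ref{lem:contemporaries} then shows that every $i\in\tF$ with $\tau_i^*\le\delta$ is an index individual, and that every index individual satisfies
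\begin{equation}\label{eq:short}
\tau_i^*\le3\delta+e^{-b_i}\le2 .
\end{equation}
Put $\delta'=\delta/3$. For an integer $1\le q\le L/\delta'$, consider the members of $\tF$ born in $[(q-1)\delta',q\delta']$ and dying in $[(q+1)\delta',(q+2)\delta']$. They are index individuals, and there are at least $cD\delta^2\ge\Delta^{1/2}$ of them. By (P1) and a union bound, the following holds w.h.p.
\begin{itemize}
\item[$(*)$] Any two individuals alive at a time $t\in[\delta',L]$, possibly equal, both send an edge to some index individual that is alive at $t$ and dies after $t$.
\end{itemize}

\textbf{Step 2: Layers.}
The population starts empty, and this fixes the direction of time. Let $\mathsf V_0$ be the set of $i\in\tF$ with $\deg_i\le2\delta D$. By~\eqref{eq:degree}, it contains every member of $\tF$ that dies by time $\delta$. Its members have $\nu_i=O(\delta)$, so they are index individuals and die by time $C\delta$.

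Let $\mathsf V_{n+1}$ consist of $\mathsf V_n$ and all index individuals joined to it by an edge in either direction. The \emph{level} $n(j)$ of $j$ is the least $n$ with $j\in\mathsf V_n$. Put $s_n=\max_{j\in\mathsf V_n}e_j^*$, and $s_n=0$ for $n<0$. Then $\delta/2\le s_0\le C\delta$. By $(*)$, the sequence $s_n$ increases strictly until it reaches $L$. By~\eqref{eq:short}, its increments are at most $2$, and they are at most $4\delta$ once $s_n\ge\ell/2$.

The lives along a path from $\mathsf V_0$ form a connected set, so at every time in $[s_0,s_n]$ some member of $\mathsf V_n$ is alive. By $(*)$, every index individual born in $[s_0,s_n]$ lies in $\mathsf V_{n+2}$. An index individual $j$ born after $s_0$ therefore has finite level, and $[b_j,e_j^*]\subset(s_{n(j)-3},s_{n(j)}]$. For each $t\in[b_j,e_j^*]$ we obtain
\begin{equation}\label{eq:level}
t\le s_{n(j)}\le t+6,\qquad\text{and}\qquad s_{n(j)}\le t+12\delta\ \text{ if }t\ge\ell .
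\end{equation}

\textbf{Step 3: Dates.}
Let $i\notin\tP\cup\tF$. If $\deg_i<c_0D/2$, put $n_i^-=n_i^+=0$. By~\eqref{eq:degree} this happens only if $b_i<1$. Otherwise $e_i^*\ge c_0/3$, and we let $n_i^-$ and $n_i^+$ be the least and greatest finite levels among the index individuals to which $i$ sends an edge. By $(*)$ and~\eqref{eq:level}, we always have $s_{n_i^-}\le b_i+7$. If $b_i\ge\ell$, the same two facts give
\[
s_{n_i^-}\in[b_i,b_i+12\delta],\qquad s_{n_i^+}\in[e_i^*,e_i^*+12\delta].
\]
Define
\[
\varphi(t)=\frac{\#\{i\notin\tP\cup\tF:b_i\le t\}}{\Delta-2D},\qquad
\hat\varphi(n)=\frac{\#\{i\notin\tP\cup\tF:n_i^-\le n\}}{\Delta-2D}.
\]
Lemma~\ref{lem:counting} gives~\eqref{eq:clock}. We have $\hat\varphi(n)\le\varphi(\max(s_n,\ell))$ for all $n$, and $\hat\varphi(n)\ge\varphi(s_n-13\delta)$ if $s_n\ge2\ell$. Hence $\hat b_i=\hat\varphi(n_i^-)$ and $\hat e_i=\hat\varphi(n_i^+)$ have the stated properties.
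\end{proof}

Let the \emph{bulk} $\cB$ be the set of integers in $[L/\ell,L-L/\ell]$. For $k\in\cB$ put $t_k=\inf\{t:\varphi(t)\ge k\}$. Proposition~\ref{prop:dating} implies
\begin{equation}\label{eq:localdates}
t_k=k+O\bigl(\ell\sqrt{L/\Delta}\bigr),\qquad
\hat b_i-k=b_i-t_k+O(\delta),\qquad \hat e_i-k=e_i-t_k+O(\delta),
\end{equation}
where the last two relations hold whenever $|\hat b_i-k|\le\ell$ or $|b_i-t_k|\le\ell$. The \emph{cohort} of an individual $i\notin\tP\cup\tF\cup\tO$ is $k(i)=\lfloor\hat b_i\rfloor$. W.h.p., all but a fraction $O(1/\ell)$ of the individuals have a cohort in $\cB$.

\section{Recovery of the evolving intensity}\label{sec:recovery}

A position can be estimated only to accuracy $\Delta^{-1/2}$. A nonlinear function of estimated positions may therefore have a bias of order $1/\Delta$, which is too large to add up over $\Delta^2$ generations. We instead compress the edges linearly, with weights computed from other edges, before inverting anything. The bias per generation is then $O(\Delta^{-2})$.

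\subsection{The relay}

Fix an integer $H\ge1$, the \emph{range} of the relay. Constants may now depend on $H$ and $\pi$. For $k\in\cB$, let $\tS_k$, $\tR_k$ and $\tO_k$ consist of the members of $\tS$, $\tR$ and $\tO$ with
\[
k-H-2\le\hat b_i<k-H-1,\qquad\hat e_i\ge k+H+2 .
\]
These sets are disjoint for different $k$, and they are disjoint from cohort $k$. By~\eqref{eq:localdates}, their members are contemporaries of everyone in cohort $k$, and they are alive at $t_l$ whenever $|l-k|\le H$.

Let the orthonormal columns of $U_k$ be the top $d$ left singular vectors of the submatrix $\A[\tS_k,\tO_k]$. Let those of $V_k$ be the top $d$ right singular vectors of $\A[\tO_k,\tR_k]$. For $k,l\in\cB$ with $|l-k|\le H$, and for $i$ in cohort $k$, we compute
\[
M_{lk}=\frac{U_l^\top\A[\tS_l,\tR_k]V_k}{\Delta},\qquad
y_i=\frac{V_k^\top\A[i,\tR_k]^\top}{\sqrt\Delta},\qquad
z_i=\frac{U_k^\top\A[\tS_k,i]}{\sqrt\Delta}.
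\]
For a set $\mathsf T$ of individuals, let $\mathbf G(\mathsf T)$ and $\mathbf R(\mathsf T)$ be the matrices whose rows are their green and red coordinates. The unobserved \emph{local frames} are the $d\times d$ matrices
\[
X_k=U_k^\top\mathbf G(\tS_k)/\sqrt\Delta,\qquad Y_k=\mathbf R(\tR_k)^\top V_k/\sqrt\Delta .
\]
Let $\cF$ be the $\sigma$-field generated by all $(b_i,\tau_i,x_i)$, the teams, and the edges with an endpoint in $\tP\cup\tF\cup\tO$.

\begin{lemma}[Structure of the relay]\label{lem:relay}
There is a compact set $\cG=\{X:\|X\|,\|X^{-1}\|\le C\}$ such that, on an event of $\cF$ that holds w.h.p., all $X_k$ and $Y_k$ lie in $\cG$, and
\[
M_{lk}=X_l(\Id+N_{lk})Y_k,\qquad y_i=Y_{k(i)}^\top(g_i+u_i),\qquad z_i=X_{k(i)}(r_i+v_i).
\]
Given $\cF$, the entries of $\Delta N_{lk}$, $\sqrt\Delta\,u_i$ and $\sqrt\Delta\,v_i$ are centred and sub-Gaussian with bounded parameter. Given $\cF$, the matrices $N_{lk}$ and the vectors $u_i,v_i$ with $i\in\tM$ are mutually independent.
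\end{lemma}

\begin{proof}
By~\eqref{eq:localdates}, each of $\tS_k,\tR_k,\tO_k$ contains the members of its team with $b_i-t_k+H\in[-7/4,-5/4]$ and $e_i\ge t_k+H+3$. The births of its members lie in an interval of length $2$. By Lemma~\ref{lem:counting} and (P2), all $d$ singular values of $\mathbf G(\tS_k)$ are of order $\sqrt\Delta$, and those of $\mathbf R(\tO_k)$ are of order $\sqrt{\Delta/\ell}$.

The edges in $\A[\tS_k,\tO_k]$ were not used for dating. W.h.p.\ this matrix is within $C\sqrt{\Delta\ell}$, in operator norm, of its mean $\mathbf W=\mathbf G(\tS_k)\mathbf R(\tO_k)^\top$. Two applications of Weyl's inequality give
\[
\sqrt\Delta\,\sigma_d(X_k)\,\|\mathbf R(\tO_k)\|_{\rm op}\ge\sigma_d(U_k^\top\mathbf W)\ge\sigma_d(\mathbf W)-2C\sqrt{\Delta\ell}\ge c\Delta/\sqrt\ell .
\]
So $\sigma_d(X_k)\ge c$, and $\|X_k\|\le C$ is immediate. The argument for $Y_k$ is the same.

The matrices $U_k$ and $V_k$ are $\cF$-measurable. Given $\cF$, the quantities $M_{lk},y_i,z_i$ are linear in independent edges between contemporaries. Their means are $X_lY_k$, $Y_{k(i)}^\top g_i$ and $X_{k(i)}r_i$. The columns of $U_k$ and $V_k$ are unit vectors, so Hoeffding's inequality gives the tail bounds. The quantities in the last sentence of the lemma depend on disjoint sets of edges.
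\end{proof}

All conditional statements below are made on the event of this lemma. W.h.p.,
\begin{equation}\label{eq:max}
\max_{l,k}\|N_{lk}\|\le\ell/\Delta,\qquad\max_i\bigl(\|u_i\|+\|v_i\|\bigr)\le\ell/\sqrt\Delta .
\end{equation}
Put $\Nt_{lk}=(\Id+N_{lk})^{-1}-\Id$ if $\|N_{lk}\|\le1/2$, and $\Nt_{lk}=0$ otherwise. In both cases $\|\Nt_{lk}\|\le2\|N_{lk}\|$ and $\|\Nt_{lk}+N_{lk}\|\le2\|N_{lk}\|^2$. Hence
\begin{equation}\label{eq:bias}
\bigl\|\E[\Nt_{lk}\mid\cF]\bigr\|+\E\bigl[\|\Nt_{lk}\|^2\mid\cF\bigr]\le C\Delta^{-2}.
\end{equation}

\subsection{Transport of the frame}

On the event~\eqref{eq:max}, for $1\le|n|\le H$,
\begin{equation}\label{eq:step}
M_{kk}M_{k+n,k}^{-1}=X_k(\Id+E_k^n)X_{k+n}^{-1},\qquad
E_k^n=(\Id+N_{kk})(\Id+\Nt_{k+n,k})-\Id .
\end{equation}
For fixed $n$, the $E_k^n$ are independent given $\cF$, and they also satisfy the bound~\eqref{eq:bias}. In a product of such steps the intermediate frames cancel. For $k\le l$ in $\cB$,
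\[
\Psi_{kl}:=\prod_{j=k}^{l-1}M_{jj}M_{j+1,j}^{-1}=X_kZ_{kl}X_l^{-1},\qquad Z_{kl}=\prod_{j=k}^{l-1}(\Id+E_j^1),
\]
with the factors ordered from left to right. For $i$ in cohort $l$, define its \emph{local coordinates} $\tilde x_i=(M_{ll}^{-\top}y_i,z_i)$ and their transport $\hat x_i^{(k)}=\Psi_{kl}^{-\top}\cdot\tilde x_i$ to frame $k$. Substituting from Lemma~\ref{lem:relay} gives
\begin{equation}\label{eq:transport}
X_k^\top\cdot\hat x_i^{(k)}=\Bigl(Z_{kl}^{-\top}(\Id+\Nt_{ll})^\top(g_i+u_i),\ Z_{kl}(r_i+v_i)\Bigr).
\end{equation}
Let $\tilde\mu_k$ be the empirical law of $\tilde x_i$ over the main individuals of cohort $k$. If $t\mapsto\rho_t$ is weakly continuous, then \eqref{eq:localdates}, \eqref{eq:max}, \eqref{eq:transport} with $l=k$, and Lemma~\ref{lem:averages} yield
\begin{equation}\label{eq:locallaw}
\max_{k\in\cB}\dBL\bigl(\tilde\mu_k,X_k^{-\top}\cdot\rho_{k/L}\bigr)=o_P(1).
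\end{equation}

\textbf{The algorithm.} Take $H=1$, $\pi=1/8$ and $k_0=\min\cB$. For each individual with a cohort in $\cB$, output $\hat b_i$ and $\hat x_i=(\hat g_i,\hat r_i)=\hat x_i^{(k_0)}$. Output zeros for the other individuals, and whenever a step is undefined. Let $\hat p_{ij}$ be $\hat g_i\cdot\hat r_j$ clipped to $[0,1]$. Let $\hat\mu$ be the empirical law of $(\hat b_i/L,\hat x_i)$. The algorithm uses a breadth-first search and polynomially many standard matrix operations.

\subsection{The rate and the threshold}

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $I,J$ be independent uniformly chosen individuals, and put $\varepsilon_\Lambda=\min\{1,\Delta^{-1/2}+h\}$.
\begin{enumerate}[label=(\roman*)]
\item For every fixed $z\ge1$, the algorithm satisfies
\[
\sup_{\rho\in\cP}\PP\bigl(|\hat p_{IJ}-p_{IJ}|>z\varepsilon_\Lambda\bigr)\le Cz^{-2}+o(1).
\]
If $h\to0$, then also $\|\hat x_I-X_{k_0}^{-\top}\cdot x_I\|=O_P(\varepsilon_\Lambda)$, uniformly over $\cP$.
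\item There is $c>0$ such that, for large $\Lambda$, every estimator satisfies
\[
\sup_{\rho\in\cP}\PP\bigl(|\hat p_{IJ}-p_{IJ}|\ge c\,\varepsilon_\Lambda\bigr)\ge1/8,
\]
even if it is given all birth and death times.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $h>1$ or $z\varepsilon_\Lambda\ge1$, the inequality is trivial. Otherwise, for $i$ in cohort $l\in\cB$ put
\[
\xi_i=\|Z_{k_0l}-\Id\|+\|\Nt_{ll}\|+\|u_i\|+\|v_i\| .
\]
Since $L\Delta^{-2}=h^2\le1$, Lemmas~\ref{lem:relay} and~\ref{lem:products} give $\E[\xi_i^2\mid\cF]\le C\varepsilon_\Lambda^2$. If $\xi_i\le1/2$, then~\eqref{eq:transport} gives $\|X_{k_0}^\top\cdot\hat x_i-x_i\|\le C\xi_i$. The cohorts of $I$ and $J$ lie in $\cB$ w.h.p., and a change of frame preserves dot products. Both claims follow from Chebyshev's inequality.

(ii) We treat the two terms of the rate separately. First compare the constant evolution $\rho_*$ with its image under $\Gamma(t)=e^{\theta t}\Id$, where $\theta=c'\min(1,h)$. For small $c'$ both lie in $\cP$, and Proposition~\ref{prop:kl} bounds the total variation by $1/4$, even when the dates and the $x_i$ are revealed. With probability tending to $9/16$ we have $|b_I-b_J|\ge L/4$. The two values of the affinity of $(I,J)$ then differ by at least $c_0\theta/8$. The two probabilities of an error of at least $c_0\theta/16$ therefore sum to at least $9/16-1/4-o(1)>1/4$.

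Next put $\theta=c'\Delta^{-1/2}$. Draw each position from $\rho_*$, and multiply its green coordinate by $1$ or $1+\theta$ according to a fair coin. This constant evolution lies in $\cP$. Reveal all latent variables except the coin of $I$. That coin affects only the edges from $I$ to its contemporaries, whose expected number is at most $2\Delta$. The expected Kullback--Leibler divergence between its two values is at most $C\theta^2\Delta$. For small $c'$, every guess of the coin is thus wrong with probability at least $1/4$. The two values of $p_{IJ}$ differ by at least $c_0\theta$, which completes the proof.
\end{proof}

\begin{theorem}[Threshold for the dynamics]\label{thm:threshold}
An estimator that recovers the evolution exists if and only if $\Delta/\Lambda^{1/3}\to\infty$, and in that case $\hat\mu$ is one. Moreover, let $\rho,\rho'\in\cP$ be weakly continuous in $t$.
\begin{enumerate}[label=(\roman*)]
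\item If $\Delta/\Lambda^{1/3}\to\infty$, then $\TV(\PP_\rho,\PP_{\rho'})\to1$ unless $\rho'=X\cdot\rho$ for a constant $X\in\GL_d$.
\item If $\Delta/\Lambda^{1/3}\to0$ and $\rho'=\Gamma\cdot\rho$ for a Lipschitz path $\Gamma$, then $\TV(\PP_\rho,\PP_{\rho'})\to0$.
\item If $\rho_t'\notin\GL_d\cdot\rho_t$ for some $t\in(0,1)$, then $\TV(\PP_\rho,\PP_{\rho'})\to1$ on both sides of the threshold.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $h\to0$. By~\eqref{eq:localdates} and Theorem~\ref{thm:rate}, the measure $\hat\mu$ is within $o_P(1)$ of the empirical law of $(b_i/L,X_{k_0}^{-\top}\cdot x_i)$. Given their number, the pairs $(b_i/L,x_i)$ are independent with law $\mu_\rho$. Empirical laws on a compact set converge in $\dBL$, uniformly in the underlying law. So $\hat\mu$ recovers the evolution.

If $h\not\to0$, then Proposition~\ref{prop:kl} gives a fixed $\theta>0$ and a subsequence along which the graph laws of $\rho_*$ and $(e^{\theta t}\Id)\cdot\rho_*$ are within $1/4$ in total variation. One of these evolutions is constant in time and the other is not. Their images under any compact $\cG$ are thus disjoint compact sets, and no estimator recovers both.

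For (i), if no constant $X$ relates $\rho$ and $\rho'$, then $\cG\cdot\mu_\rho$ and $\cG\cdot\mu_{\rho'}$ are disjoint compact sets. Choosing the one nearer to $\hat\mu$ is a consistent test. Part (iii) follows in the same way from~\eqref{eq:locallaw} with $k=\lfloor tL\rfloor$. Part (ii) follows from Proposition~\ref{prop:kl}.
\end{proof}

\begin{corollary}[Inference of a PDE]\label{cor:pde}
Let $(\rho^\vartheta)_{\vartheta\in\Theta}\subset\cP$ be a family of evolutions, such as the solutions of a PDE with parameter $\vartheta$. Suppose that $\Theta$ is a compact metric space, that $\vartheta\mapsto\mu_{\rho^\vartheta}$ is weakly continuous, and that no two members are related by a constant change of frame. If $\Delta/\Lambda^{1/3}\to\infty$, then minimizing $\dBL(\hat\mu,X\cdot\mu_{\rho^\vartheta})$ over $\Theta\times\cG$ estimates $\vartheta$ consistently, uniformly over $\Theta$.
\end{corollary}

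\begin{proof}
The minimizer is within $o_P(1)$ of $\cG\cdot\mu_{\rho^\vartheta}$ for the true $\vartheta$. By compactness, the sets $\cG\cdot\mu_{\rho^\vartheta}$ of parameters at distance at least $\zeta>0$ are uniformly separated.
\end{proof}

\section{The information in overlapping generations}\label{sec:information}

We now replace the bound of Proposition~\ref{prop:kl} by an exact limit.

\begin{definition}[Regular evolution]
An evolution $\rho\in\cP$ is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $t\mapsto\rho_t$ is weakly continuous;
\item each $\rho_t$ has a density $f_t$, and the functions $\sqrt{f_t}$ form a bounded set in the Sobolev space $H^1(\R^{2d})$;
\item for each $t$, the identity is the only $X\in\GL_d$ with $X\cdot\rho_t=\rho_t$.
\end{enumerate}
\end{definition}

For a $d\times d$ matrix $V$, and for a continuous path $B:[0,1]\to\R^{d\times d}$, put
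\[
Q_t(V)=\iint\frac{(r'\cdot Vg)^2}{(g\cdot r')(1-g\cdot r')}\,\rho_t(dx)\,\rho_t(dx'),\qquad
\cJ(B)=2\int_0^1Q_t(B(t))\,dt .
\]
The quadratic form $Q_t$ is positive definite by (P2).

\begin{theorem}[Limit experiment]\label{thm:lan}
Let $\rho$ be regular, and let $c_1\Lambda^{1/3}\le\Delta\le\Lambda^{2/3-a}$ for fixed $c_1,a>0$. For a continuous $B$, let $\Gamma$ solve $\Gamma'=h\,\Gamma B$ with $\Gamma(0)=\Id$, and suppose that $\Gamma\cdot\rho\in\cP$ for large $\Lambda$. Then, under $\rho$,
\[
\log\frac{d\PP_{\Gamma\cdot\rho}}{d\PP_\rho}(\A)=\cS(B)-\tfrac12\cJ(B)+o_P(1),
\]
where $\cS(B)$ is linear in $B$ and converges in law to $\mathcal N(0,\cJ(B))$ for every continuous $B$. In particular, with $\Phi$ the standard normal distribution function,
\[
\TV(\PP_\rho,\PP_{\Gamma\cdot\rho})\longrightarrow2\Phi\bigl(\tfrac12\sqrt{\cJ(B)}\bigr)-1 .
\]
The same expansion holds, with the same $\cS(B)$, if all birth and death times are observed.
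\end{theorem}

The limiting likelihood ratios are those of the matrix-valued white noise model
\[
d\mathbf Y_t=B(t)\,dt+(2Q_t)^{-1/2}\,d\mathbf W_t,\qquad0\le t\le1,
\]
where $\mathbf W$ is a standard Brownian motion and $Q_t$ is viewed as an operator on $\R^{d\times d}$. So the graph experiment converges weakly to this model in Le Cam's sense~\cite[Ch.~9]{vdv}.

The proof follows the method of least favourable submodels~\cite[Ch.~25]{vdv}. We first construct a more informative experiment with an explicit score. We then show that this score can be computed, up to $o_P(1)$, from the undated graph. The hypotheses of the theorem are in force for the rest of the section, so $h=O(1)$. Constants may depend on $\rho$ and $B$.

\subsection{The midlife coupling}

The coupling of Proposition~\ref{prop:kl} applies the drift at birth. To get the sharp constant we apply it at the \emph{midlife} $m_i=b_i+\tau_i/2$. Away from the ends of the window, the midlives of the contemporaries of $i$ are symmetrically distributed about $m_i$. Midlife is thus a harmonic coordinate on average, of the kind used in stochastic homogenization~\cite{biskup}. Define
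\[
q_t(x,x')=\frac{r'\cdot B(t)g}{p(1-p)},\qquad
\cS(B)=\frac1{\Delta\sqrt L}\sum_{i\sim j}(m_i-m_j)\,q_{b_i/L}(x_i,x_j)\,(\A_{ij}-p_{ij}),
\]
where $p$ is $g\cdot r'$ clipped to $[c_0,1-c_0]$. Sums are over ordered pairs.

Extend $B$ by $B(t)=B(1)$ for $t>1$, and extend $\Gamma$ accordingly. Define a model $\widetilde\PP$ by drawing $(b_i,\tau_i,x_i)$ from $\rho$ and generating the edges from the positions $\Gamma(m_i/L)\cdot x_i$, with probabilities clipped to $[0,1]$. Let $\cL$ be the likelihood ratio of this model against the model $\rho$ when $\A$ and all $(b_i,\tau_i,x_i)$ are observed.

\begin{lemma}[Midlife coupling]\label{lem:midlife}
The joint laws of the graph and the dates under $\widetilde\PP$ and under $\Gamma\cdot\rho$ are within $o(1)$ in total variation. Under $\rho$, we have $\log\cL=\cS(B)-\frac12\cJ(B)+o_P(1)$, and $\cS(B)$ converges in law to $\mathcal N(0,\cJ(B))$.
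\end{lemma}

\begin{proof}
Changes of frame preserve Lebesgue measure on $\R^{2d}$. So the root density of $\Gamma(s)\cdot\rho_t$ is $x\mapsto\sqrt{f_t}(\Gamma(s)^{-1}\cdot x)$. By (R2) and the boundedness of $\Omega$, its derivative in $s$ has $L^2$ norm at most $Ch$. Given the dates, the two laws of the position of $i$ are therefore within Hellinger distance $Ch\tau_i/L$. The sum of the squared distances has mean $O(h^2\Lambda/L^2)=O(1/\Delta)$. Both models generate the edges from the positions in the same way, which proves the first claim.

Let $\tilde p_{ij}=r_j\cdot\Gamma(m_j/L)^{-1}\Gamma(m_i/L)g_i$. Note that $h/L=1/(\Delta\sqrt L)$. If all lifetimes are at most $2\ell$, then uniformly over $i\sim j$,
\[
\tilde p_{ij}-p_{ij}=\frac{m_i-m_j}{\Delta\sqrt L}\bigl(r_j\cdot B(b_i/L)g_i+o(1)\bigr)=o(1).
\]
Given the individuals, the variance of $\cS(B)$ is
\[
\mathcal V=\frac1{\Delta^2L}\sum_{i\sim j}(m_i-m_j)^2\,\frac{(r_j\cdot B(b_i/L)g_i)^2}{p_{ij}(1-p_{ij})}.
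\]
Two individuals are contemporaries exactly when $|m_i-m_j|\le(\tau_i+\tau_j)/2$. For independent exponential lifetimes $\tau,\tau'$,
\[
\E\int_{|u|\le(\tau+\tau')/2}u^2\,du=\frac{\E(\tau+\tau')^3}{12}=2 .
\]
Restrict the sum $\mathcal V$ to lifetimes at most $2\ell$, which w.h.p.\ changes nothing. The second factorial moment formula, (R1) and dominated convergence give $\E\mathcal V\to\cJ(B)$. Now group the terms by $\lfloor b_i\rfloor$. Each group, including the prefactor, has second moment at most $\ell^C/L^2$. Groups more than $10\ell$ apart are independent. Hence $\operatorname{Var}\mathcal V\le\ell^C/L\to0$. Similarly, $\sum_{i\sim j}(m_i-m_j)^2=O_P(\Delta^2L)$.

Given the individuals, the terms of $\cS(B)$ are independent and uniformly $o(1)$, so Lindeberg's theorem gives the normal limit. Finally, a second-order expansion of the Bernoulli likelihood ratios gives
\[
\log\cL=\sum_{i\sim j}\frac{(\tilde p_{ij}-p_{ij})(\A_{ij}-p_{ij})}{p_{ij}(1-p_{ij})}
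-\frac12\sum_{i\sim j}\frac{(\tilde p_{ij}-p_{ij})^2}{p_{ij}(1-p_{ij})}+o_P(1)
=\cS(B)-\tfrac12\mathcal V+o_P(1).\qedhere
\]
\end{proof}

The same Hellinger bound explains the exponent $2/3$. The laws $\rho_t$ and $\Gamma(t)\cdot\rho_t$ are within Hellinger distance $Ch$. If $\Delta/\Lambda^{2/3}\to\infty$, then $\Lambda h^2\to0$, so $\TV(\PP_\rho,\PP_{\Gamma\cdot\rho})\to0$ and the conclusion of the theorem fails for every $B\ne0$.

\subsection{Locating the local frames}

From now on we work under $\rho$. A \emph{statistic} is a function of the undated graph and the teams. Like a likelihood ratio, it may depend on $\rho$ and $B$.

\begin{lemma}[Locating the frames]\label{lem:frames}
Consider a relay of fixed range.
\begin{enumerate}[label=(\roman*)]
\item There are statistics $\check x_i$, for the main individuals with cohort in $\cB$, such that $\max_i\|\check x_i-x_i\|=o_P(1)$. They use only edges with an endpoint in the relay or in $\tP\cup\tF\cup\tO$.
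\item If $t\in(0,1)$ is fixed and $k=tL+O(1)$ is deterministic, there is a statistic $\hat X_k$ with $\hat X_k-X_k=o_P(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (R1) and (R3), the map $(t,X)\mapsto(t,X^{-\top}\cdot\rho_t)$ is continuous and injective on the compact set $[0,1]\times\cG$. Its inverse is therefore uniformly continuous. Let $\check X_k\in\cG$ minimize $\dBL(\tilde\mu_k,X^{-\top}\cdot\rho_{k/L})$. By~\eqref{eq:locallaw}, $\max_k\|\check X_k-X_k\|=o_P(1)$. Put $\check x_i=\check X_{k(i)}^\top\cdot\tilde x_i$, and use \eqref{eq:max} and~\eqref{eq:transport}.

(ii) Put $n=\lfloor L/\ell\rfloor$. Let $\mathsf T$ be the set of main individuals in cohorts $k,\dots,k+n-1$, so that $|\mathsf T|\asymp\Lambda/\ell$. By Lemma~\ref{lem:products},
\[
\max_{k\le l<k+n}\|Z_{kl}-\Id\|=O_P(\sqrt n/\Delta)=o_P(h).
\]
Together with \eqref{eq:max} and~\eqref{eq:transport}, this gives $X_k^\top\cdot\hat x_i^{(k)}=x_i+(u_i,v_i)+o_P(h)$, uniformly over $\mathsf T$.

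Let $F$ be a polynomial on $\R^{2d}$. Expand it at $x_i$ and average over $\mathsf T$. The terms linear in $(u_i,v_i)$ are independent and centred given $\cF$, so their average is $O_P((|\mathsf T|\Delta)^{-1/2})$. The higher terms are $O(\ell^2/\Delta)$ by~\eqref{eq:max}. Both are $o_P(h)$.

By~\eqref{eq:localdates}, the set $\mathsf T$ differs from the set of main individuals born in $[k,k+n]$ by $O(\Delta\delta+\ell\sqrt\Lambda)$ individuals. The positions in the latter set are an independent sample from $\bar\rho$, the average of $\rho_s$ over $s\in[k/L,(k+n)/L]$. The average of $F(x_i)$ over $\mathsf T$ is therefore $\int F\,d\bar\rho+O_P(\ell\delta/L+\ell^2\Lambda^{-1/2})$. Since $\Delta\le\Lambda^{2/3-a}$,
\[
\frac{\ell\delta}{Lh}=\ell^4\Bigl(\frac{\Delta^{3/2}}{\Lambda}\Bigr)^{3/2}\to0,\qquad
\frac{\ell^2}{h\sqrt\Lambda}=\ell^2\,\frac{\Delta^{3/2}}\Lambda\to0 .
\]
Write $\operatorname{mom}_q$ for the vector of moments of degree at most $q$. The group $\GL_d$ acts linearly on such vectors, and $X_k\in\cG$. We have thus shown that, for each fixed $q$, the empirical moments of $(\hat x_i^{(k)})_{i\in\mathsf T}$ equal $\operatorname{mom}_q(X_k^{-\top}\cdot\bar\rho)+o_P(h)$.

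The stabilizers of $\operatorname{mom}_q(\rho_t)$ form a decreasing sequence of algebraic subgroups of $\GL_d$. Their intersection is trivial by (R3), because moments determine compactly supported measures. By Hilbert's basis theorem, one of them is trivial. For this $q$, the orbit map $X\mapsto\operatorname{mom}_q(X^{-\top}\cdot\rho_t)$ is an injective immersion, so it is bi-Lipschitz on $\cG$. Since $\bar\rho\to\rho_t$, replacing $\rho_t$ by $\bar\rho$ changes this map by one with Lipschitz constant $o(1)$ on $\cG$. We may therefore take $\hat X_k\in\cG$ to minimize the distance between $\operatorname{mom}_q(X^{-\top}\cdot\bar\rho)$ and the empirical moments.
\end{proof}

\subsection{The score can be read from the graph}

Call a sequence of random variables \emph{observable} if it differs from a statistic by $o_P(1)$. Finite sums of observable sequences are observable. A diagonal argument also gives the following approximation property. A sequence $S$ is observable if, for every $\zeta>0$, some observable $S'$ satisfies $\limsup\PP(|S-S'|>\zeta)\le\zeta$.

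\begin{proposition}[Observability of the score]\label{prop:observable}
The score $\cS(B)$ is observable.
\end{proposition}

\begin{proof}
\textbf{Step 1: Truncation.}
Use two relays, so that $\tM$ has probability $1-4\pi-o(1)$. Let $\chi(u,\tau,\tau')$ be a continuous function with compact support in the open set $\{\tau,\tau'>0,\ |u|<(\tau+\tau')/2\}$. We require it to be odd in $u$ and symmetric in $(\tau,\tau')$. Put
\[
w_{ij}=\chi(m_i-m_j,\tau_i,\tau_j)\,q_{b_i/L}(x_i,x_j),\qquad
S_\chi=\frac1{\Delta\sqrt L}\sum_{i,j\in\tM}w_{ij}(\A_{ij}-p_{ij}).
\]
The weight $w_{ij}$ vanishes unless $i\sim j$. By the second factorial moment formula,
\[
\limsup\E\bigl(\cS(B)-S_\chi\bigr)^2\le C\pi+C\,\E\int_{|u|<(\tau+\tau')/2}\bigl(u-\chi(u,\tau,\tau')\bigr)^2du .
\]
The right side can be made arbitrarily small. So it suffices to prove that $S_\chi$ is observable for fixed $\chi$ and $\pi$.

\textbf{Step 2: Estimated weights.}
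Take the $\check x_i$ of Lemma~\ref{lem:frames}(i) from the second relay. Put $\hat\tau_i=\hat e_i-\hat b_i$ and $\hat m_i=(\hat b_i+\hat e_i)/2$. For main individuals with cohorts in $\cB$, define
\[
\hat w_{ij}=\chi(\hat m_i-\hat m_j,\hat\tau_i,\hat\tau_j)\,q_{k(i)/L}(\check x_i,\check x_j),
\]
and put $\hat w_{ij}=0$ for all other pairs. Choose the range $H$ large in terms of the support of $\chi$. By~\eqref{eq:localdates}, $\hat w_{ij}\ne0$ implies that $i\sim j$ and $|k(i)-k(j)|\le H$.

Only $O(\Delta^2L)$ pairs have a non-zero $w_{ij}$ or $\hat w_{ij}$. For these, $\hat w_{ij}-w_{ij}=o_P(1)$ uniformly, except for $O(\Delta^2L/\ell)$ pairs near the ends of the window, where the difference is bounded. Let $\cF'$ be generated by $\cF$ and the edges with an endpoint in the second relay. The weights are $\cF'$-measurable, and the edges within $\tM$ keep their conditional law given $\cF'$. A conditional variance bound therefore shows that replacing $w$ by $\hat w$ changes $S_\chi$ by $o_P(1)$.

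We record two consequences of Lemma~\ref{lem:averages}. First, the weights are balanced:
\begin{equation}\label{eq:balance}
\sum_j\hat w_{ij}r_j=o_P(\Delta),\qquad\sum_j\hat w_{ji}g_j=o_P(\Delta),
\end{equation}
uniformly over the main $i$ whose cohort lies in $\cB$ more than $H+1$ from its ends. Indeed, the limiting integral for each sum contains the factor $\int\chi(u,\tau_i,\tau')\,du=0$. For the $O(\Delta)$ other main individuals with cohort in $\cB$, these sums are $O(\Delta)$.

Second, two applications of the lemma give, uniformly over $k,k+n\in\cB$ with $|n|\le H$,
\begin{equation}\label{eq:flux}
\frac1{\Delta^2}\sum_{k(i)=k,\ k(j)=k+n}\hat w_{ij}\,g_ir_j^\top=\beta_n\,\Xi(k/L)+o_P(1),
\end{equation}
where
\begin{align*}
\Xi(t)&=(1-4\pi)^2\iint q_t(x,x')\,g\,r'^\top\rho_t(dx)\,\rho_t(dx'),\\
\beta_n&=\int_0^1\!\!\int_n^{n+1}\E\,\chi\Bigl(b-b'+\frac{\tau-\tau'}2,\tau,\tau'\Bigr)\,db'\,db .
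\end{align*}
The function $\Xi$ is continuous. The symmetries of $\chi$ give $\beta_{-n}=-\beta_n$.

\textbf{Step 3: Estimated affinities.}
All relay quantities below belong to the first relay. The conclusions of Lemma~\ref{lem:relay} and~\eqref{eq:bias} hold for the $N_{lk}$ and for the main individuals with $\cF'$ in place of $\cF$, because $\cF'$ contains none of the edges involved. For $k(i)=k$ and $k(j)=l$ with $|l-k|\le H$, use the skeleton formula for a low-rank matrix~\cite{skeleton}:
\[
p^\circ_{ij}=y_i^\top M_{lk}^{-1}z_j=(g_i+u_i)^\top(\Id+\Nt_{lk})(r_j+v_j).
\]
The sum $\sum\hat w_{ij}(\A_{ij}-p^\circ_{ij})$ is a statistic. So it remains to show that
\[
T=\frac1{\Delta\sqrt L}\sum_{i,j}\hat w_{ij}(p^\circ_{ij}-p_{ij})
\]
is observable. We expand
\[
p^\circ_{ij}-p_{ij}=g_i^\top\Nt_{lk}r_j+u_i^\top(\Id+\Nt_{lk})r_j+g_i^\top(\Id+\Nt_{lk})v_j+u_i^\top(\Id+\Nt_{lk})v_j .
\]
Condition on $\cF'$ and on all $N_{lk}$. The vectors $u_i,v_j$ are then independent and centred, with second moments $O(1/\Delta)$. By \eqref{eq:max} and~\eqref{eq:balance}, the second term contributes to $T$ a centred variable of variance at most
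\[
\frac{C}{\Delta^3L}\sum_i\Bigl\|\sum_j\hat w_{ij}(\Id+\Nt_{k(j)k(i)})r_j\Bigr\|^2
=\frac{L\Delta\cdot o_P(\Delta^2)+O_P(\Delta^3)}{\Delta^3L}=o_P(1).
\]
The third term is handled in the same way. The contributions of the fourth term are orthogonal for distinct ordered pairs, so their total variance is $O_P(\Delta^{-2})$.

Only the first term remains, and we insert~\eqref{eq:flux} into it. The prefactor becomes $\Delta/\sqrt L=1/h$. The error in~\eqref{eq:flux} is $\cF'$-measurable. By~\eqref{eq:bias}, its contribution has conditional mean $o_P(h)$ and conditional variance $o_P(1)$. Let $\cB'$ be the set of $k$ with $k\pm H\in\cB$. Dropping $O(1)$ terms of size $O_P(L^{-1/2})$, we obtain
\[
T=\frac1h\sum_{|n|\le H}\beta_n\sum_{k\in\cB'}\bigl\langle\Xi(k/L),\Nt_{k+n,k}\bigr\rangle+o_P(1).
\]
Since $\beta_0=0$ and $\sum_n\beta_n=0$, we may omit $n=0$ and add $N_{kk}$ to each $\Nt_{k+n,k}$. We may also add $N_{kk}\Nt_{k+n,k}$. For fixed $n\ne0$ these products are conditionally independent and centred, with second moments $O(\Delta^{-4})$, so they contribute $O_P(1/\Delta)$. In the notation of~\eqref{eq:step},
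\[
T=\sum_{1\le|n|\le H}\beta_nT_n+o_P(1),\qquad T_n=\frac1h\sum_{k\in\cB'}\bigl\langle\Xi(k/L),E_k^n\bigr\rangle .
\]

\textbf{Step 4: The accumulated error is observable.}
Fix $n$ and a large integer $K$. For each $1\le j\le K-2$ and each residue class modulo $|n|$, call the integers of that class in $[jL/K,(j+1)L/K)$ a \emph{run}. Order each run in the direction of $n$. By~\eqref{eq:step}, the product of the statistics $M_{kk}M_{k+n,k}^{-1}$ along a run equals
\[
X_{k'}\,Z\,X_{k''}^{-1},\qquad Z=\prod_{k\in\text{run}}(\Id+E_k^n),
\]
where $k'$ and $k''$ are within $O(1)$ of the endpoints of the interval. Lemma~\ref{lem:products} gives $Z=O_P(1)$, and Lemma~\ref{lem:frames}(ii) locates $X_{k'}$ and $X_{k''}$ to within $o_P(h)$. Hence $(Z-\Id)/h$ is observable. There are finitely many runs, so
\[
T_{n,K}=\frac1h\sum_{\text{runs}}\bigl\langle\Xi(j/K),Z-\Id\bigr\rangle
\]
is observable too.

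We compare $T_{n,K}$ with $T_n$ in $L^2$, given $\cF$. By Lemma~\ref{lem:products}, the remainder $Z-\Id-\sum_{k\in\text{run}}E_k^n$ has mean and second moment $O(h^4/K^2)$. The remainders of different runs are independent, so together they contribute $O(K^{-1/2})$. The indices $k$ outside all runs also contribute $O(K^{-1/2})$, by the bound~\eqref{eq:bias} for $E_k^n$. By the same bound, replacing $\Xi(k/L)$ with $\Xi(j/K)$ costs at most $C\max_{|s-t|\le1/K}\|\Xi(s)-\Xi(t)\|$. The constants do not depend on $K$. Letting $K\to\infty$ shows that $T_n$ is observable, and hence so are $T$ and $S_\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
The variables $\cL$ are non-negative with mean $1$. By Lemma~\ref{lem:midlife} they converge in law to a log-normal variable of mean $1$, so they are uniformly integrable. By Proposition~\ref{prop:observable}, there is a non-negative statistic $\hat\cL$ with $\cL-\hat\cL=o_P(1)$. Hence $\limsup\E|\cL-\min(\hat\cL,z)|\to0$ as $z\to\infty$.

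Let the data be either the graph alone or the graph with its dates. The likelihood ratio of the data for $\widetilde\PP$ against $\rho$ is $\E[\cL\mid\text{data}]=\E[\cL\mid\text{data},\text{teams}]$. This conditional expectation fixes $\min(\hat\cL,z)$ and is a contraction of $L^1$. Therefore $\E[\cL\mid\text{data}]-\cL\to0$ in $L^1$.

By the first claim of Lemma~\ref{lem:midlife}, the likelihood ratio of the data for $\Gamma\cdot\rho$ against $\rho$ is also within $o(1)$ of $\cL$ in $L^1$. Since $\log\cL=O_P(1)$, we may take logarithms, which gives the expansion. The total variation distance is $\E(1-\cL)_++o(1)$, and this converges to $2\Phi(\frac12\sqrt{\cJ(B)})-1$.
\end{proof}

\section{An ecological example}\label{sec:ecology}

Read $g$ as the ability of a consumer to attack, and $r$ as the vulnerability of a resource. In an arms race, attack improves and vulnerability falls at the same relative speed $\theta$. This is the advection equation
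\[
\partial_t\rho=-\nabla\cdot(\vec v\rho),\qquad\vec v(g,r)=\theta\,(g,-r),
\]
whose solution is $\rho_t=(e^{\theta t}\Id)\cdot\rho_0$. The food web of each epoch has the same law, as in Van Valen's Red Queen hypothesis~\cite{vanvalen}. Yet late consumers would be $e^\theta$ times more successful against the earliest resources than against their own contemporaries.

Suppose that the constant evolution $\rho_0$ is regular, that the drifted evolution lies in $\cP$, and that $\Delta$ is in the range of Theorem~\ref{thm:lan}. Let $\bar o$ be the mean of the odds $p/(1-p)$ for the affinity $p$ of two independent draws from $\rho_0$. Then $Q_t(\Id)=\bar o$. Consider testing stasis against an arms race with $\theta=\theta_0\sqrt L/\Delta$, for a fixed $\theta_0$. The smallest possible sum of the two error probabilities tends to
\[
2\,\Phi\bigl(-|\theta_0|\sqrt{\bar o/2}\bigr),
\]
whether or not the record is dated. A community of standing size $\Delta$ can thus be compared with its own past over about $\Delta^2$ generations. A bounded change spread evenly over many more generations leaves no detectable trace.

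\section{Discussion and future directions}\label{sec:discussion}

Overlapping lifetimes make the dynamics of an IDPG identifiable up to one change of frame, precisely when $\Delta\gg\Lambda^{1/3}$. Below that threshold each epoch can still be recovered in a frame of its own, by~\eqref{eq:locallaw}. Several questions lie outside our assumptions.

\begin{itemize}
\item \textbf{Vanishing affinities.} The dating procedure needs (P1). Food webs with forbidden links, and diffusions that fill all of $\Omega$, do not satisfy it.
\item \textbf{Other demographies.} The constant $2$ in $\cJ$ arises as $\E(\tau+\tau')^3/12$. This suggests a different threshold when lifetimes have an infinite third moment. We have not treated that case, or birth rates that vary in time.
\item \textbf{The second transition.} At $\Delta\asymp\Lambda^{2/3}$, the sampling error of the positions is as large as the error of the frame. We have not identified the limit experiment there.
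\end{itemize}

\appendix

\section{Probabilistic tools}

\subsection{Standard facts}

For a Poisson process, the mean of a sum over ordered pairs of distinct points is the double integral against the intensity. This is the second factorial moment formula~\cite{last}. Besides Hoeffding's inequality, we use three concentration bounds.
\begin{itemize}
\item \textbf{Bernstein's inequality for Poisson sums.} A sum of values in $[-1,1]$ over a Poisson process with $n$ expected points deviates from its mean by $z$ with probability at most $2\exp(-z^2/(2n+z))$.
\item \textbf{Matrix Bernstein inequality~\cite{tropp}.} Consider a matrix with at most $2\Lambda$ rows and columns, and independent centred entries in $[-1,1]$. If $O(\Delta)$ entries in each row and column are random, then its operator norm is $O(\sqrt{\Delta\ell})$ with probability at least $1-\Lambda^{-3}$.
\item \textbf{Convex concentration~\cite[Theorem~6.10]{blm}.} A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $z$ with probability at most $e^{-z^2/2}$.
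\end{itemize}

\subsection{Uniform counts}

\begin{lemma}[Counting]\label{lem:counting}
Fix finitely many measurable functions $f:\Omega\to[-1,1]$. W.h.p., all lifetimes are at most $2\ell$, and the following holds for each $f$, each union of teams and each axis-parallel rectangle. The sum of $f(x_i)$ over the members with $(b_i,e_i)$ in the rectangle differs from its mean by at most $C\ell(\sqrt n+\ell)$, where $n$ is the expected number of terms.
\end{lemma}

\begin{proof}
The expected number of lifetimes above $2\ell$ is $1/\Lambda$. Cover $[0,L+2\ell]^2$ by a grid of mesh $1/\Delta$. There are polynomially many grid rectangles. By Bernstein's inequality, the bound fails for each of them with probability at most $2e^{-c\ell^2}$. Within this square, any rectangle differs from a grid rectangle by a subset of four grid strips. Each strip has expected count at most $1$, and so contains $O(\ell^2)$ individuals.
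\end{proof}

In Sections~\ref{sec:dating} and~\ref{sec:recovery}, the functions $f$ are the constant $1$ and the entries of $gg^\top$ and $rr^\top$.

\begin{lemma}[Local averages]\label{lem:averages}
Let $t\mapsto\rho_t$ be weakly continuous, and let $\pi_\tM$ be the probability of the main team. Let $G(u,\tau,x)$ range over a uniformly bounded, equicontinuous family of functions on $\R\times\R_+\times\Omega$ that vanish outside a common compact set. Then
\[
\frac1\Delta\sum_{i\in\tM:\ b_i-s\in U}G(b_i-s,\tau_i,x_i)
=\pi_\tM\int_U\int_0^\infty\!\!\int G(u,\tau,x)\,\rho_{s/L}(dx)\,e^{-\tau}d\tau\,du+o_P(1),
\]
uniformly over $G$, over intervals $U$, and over $s\in[\ell,L-\ell]$.
\end{lemma}

\begin{proof}
Fix $\zeta>0$. Cover the common support by finitely many disjoint cells on which every $G$ oscillates by at most $\zeta$. Take each cell to be the product of a rectangle in the coordinates $(u,u+\tau)$ and a Borel subset of $\Omega$. Apply Lemma~\ref{lem:counting} to the indicators of these subsets. It shows that the left side is uniformly within $C\zeta+o_P(1)$ of its mean. The mean is the stated integral with $\rho_{(s+u)/L}$ in place of $\rho_{s/L}$. The path $t\mapsto\rho_t$ is uniformly continuous and the family is equicontinuous, so this replacement costs $o(1)$. Now let $\zeta\to0$.
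\end{proof}

\subsection{Products of random matrices}

\begin{lemma}[Products]\label{lem:products}
Let $E_1,\dots,E_n$ be independent $d\times d$ random matrices with $\|\E E_j\|\le s$ and $\E\|E_j\|^2\le s$, where $ns\le C_0$. Put $Z_j=(\Id+E_1)\cdots(\Id+E_j)$ and $\mathcal R=Z_n-\Id-\sum_jE_j$. Then, with $C$ depending only on $d$ and $C_0$,
\[
\E\max_{j\le n}\|Z_j-\Id\|^2\le Cns,\qquad\|\E\mathcal R\|+\E\|\mathcal R\|^2\le C(ns)^2 .
\]
\end{lemma}

\begin{proof}
Independence gives $\E\|Z_j\|^2\le(1+3s)\E\|Z_{j-1}\|^2$, so $\E\|Z_j\|^2\le C$. Let $W_{j-1}$ be any square integrable matrix function of $E_1,\dots,E_{j-1}$. Split $E_j$ into its mean and its centred part, and apply Doob's inequality to the latter. This gives
\[
\Bigl(\E\max_{m\le n}\Bigl\|\sum_{j\le m}W_{j-1}E_j\Bigr\|^2\Bigr)^{1/2}\le\bigl(2\sqrt{ns}+ns\bigr)\max_{j<n}\bigl(\E\|W_j\|^2\bigr)^{1/2}.
\]
We have $Z_m-\Id=\sum_{j\le m}Z_{j-1}E_j$ and $\mathcal R=\sum_j(Z_{j-1}-\Id)E_j$. Taking first $W_j=Z_j$ and then $W_j=Z_j-\Id$ gives the two second moment bounds. Finally, $\|\E Z_j-\Id\|\le(1+s)^j-1\le Cns$, and $\E\mathcal R=\sum_j(\E Z_{j-1}-\Id)\,\E E_j$.
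\end{proof}

\end{document}
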